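\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\newcommand{\tab}{\hspace{.25in}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}

\title{Speedup and Oblivious Trimming in the\\ Traveling Repairman Problem with Unit Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unrooted traveling repairman problem with unit time windows, Frederickson and Wittman trim each window to half its length, without looking at the other requests, and offset the lost profit by speedup. We ask what it costs to trim further in this oblivious way. A randomized rule that knows the $n$-node network can trim every window to a single instant. For speedup $s\ge2$, the best such rule loses, in the worst case, a factor of $h^{\Theta(h)}$ in expected profit, up to a constant multiple. Here $h$ is the least integer $h\ge2$ with $(sh^h)^h\ge n$. Thus the loss is $2^{\Theta(\sqrt{\log n\log\log n})}$ at any constant speedup $s\ge2$, and bounded loss requires polynomial speedup. The upper bound holds on all undirected metric graphs. The lower bound is unconditional and holds on trees and in the Euclidean plane. For trimming to length $1/k$ with $2\le s\le\sqrt k$, we determine the loss up to constant factors and powers.
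\end{abstract}

\section{Introduction}

A customer who is able to stay home all day for a repair would still like to know when the repairman will come. The simplest way for a company to answer is to look up the address in a timetable prepared before any order was taken. Such a timetable cannot be fitted to the day's orders, so the company must either serve fewer customers or drive faster. This paper determines the trade-off between the two.

Routing with time windows has a large literature on approximation algorithms \cite{BBCM,BES,CKP,GJMZ}. In the \emph{traveling repairman problem}, each \emph{service request} consists of a node of a weighted, undirected graph and a time window. A \emph{service run} earns one unit of profit for each request that it visits during the window. We consider the unrooted version, in which a run may start at any place and time, and we assume that all windows have unit length.

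Frederickson and Wittman \cite{FW1} gave the first constant approximations for this version on general metrics by \emph{trimming}. They divide time into \emph{periods} of length $1/2$ and replace each window by a period that it contains. In \cite{FW2} they showed how speedup offsets the damage. Relative to an optimal unit-speed run on the original windows, the best run at speed $s$ on trimmed windows loses a factor of at most $6/(s+1)$ for $1\le s\le2$, and at most $4/s$ for $2\le s\le4$. They extended this analysis to windows of unequal lengths in \cite{FW3}.

Their trimming is \emph{oblivious}: the trimmed window of a request does not depend on which other requests exist. It can therefore be promised to the customer at once. How narrow can such a promise be, and does speedup still offset the loss? A direct extension of their rule to length $1/k$ loses a factor of $O(1+k/s)$, which gives nothing for exact appointment times. However, an oblivious rule may also look at the location of a request, and it may make random choices. We show that these two abilities together make a large difference, although neither suffices alone.

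Let $\loss(n,k,s)$ be the factor in expected profit lost by the best oblivious rule on the worst network of at most $n$ nodes. The requests are fixed independently of the rule's random choices, and $k=\infty$ denotes trimming to an instant. Throughout the paper, logarithms are base 2, and
\[
N=\min\{n,k\},\qquad h=\text{the least integer $h\ge2$ with }(sh^h)^h\ge N,\qquad \Lambda=h^h\,\frac{\log n}{\log N}.
\]
Our main result is that, for absolute constants $c,C>0$ and all $s\ge2$,
\[
c\,h^{ch}\le\loss(n,\infty,s)\le h^{Ch}.
\]
Table~\ref{table:loss} lists some consequences. Exact appointments cost less than any power of $n$, even at speedup 2. On the other hand, speedup offsets this loss very slowly, and there is no analogue of the threshold 4. For finite $k$ and $2\le s\le\sqrt k$, we show that the loss lies between $c\min\{k,\Lambda\}^c$ and $\min\{k,\Lambda\}^C$. We also show that when $k$ is fixed and the network is large enough, the direct extension of the rule of \cite{FW1} is optimal to within a constant factor for $s\ge2$.

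\begin{table}[!hbt]
\centering
\begin{tabular}{ll}
\toprule
Speedup & Loss as $n\to\infty$\\
\midrule
$2\le s\le2^{\sqrt{\log n\log\log n}}$ & $2^{\Theta(\sqrt{\log n\log\log n})}$\\
$s=2^{(\log n)^\beta}$, for fixed $1/2<\beta<1$ & $2^{\Theta((\log n)^{1-\beta}\log\log n)}$\\
$s=n^\epsilon$, for small fixed $\epsilon>0$ & $(1/\epsilon)^{\Theta(1/\epsilon)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case loss of the best oblivious rule that trims each window to an instant.}
\label{table:loss}
\end{table}

Both sides of the main result depend on how the requests of an optimal run branch as they are viewed at finer and finer scales. Our algorithm guesses the branching number at each of $O(h)$ scales and hashes clusters of nodes into nested time intervals of the corresponding lengths. Our lower bound shows that every rule makes such a guess implicitly. The errors of the guess add up over the scales, while the slack provided by speedup can be spent only once.

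The closest earlier work on oblivious routes concerns the universal traveling salesman problem \cite{PB,JLNRS}, in which one ordering of the nodes must give a short tour of every subset. There the time of a visit still depends on the subset, and polylogarithmic ratios are possible. Assigning time windows before demand is known has been studied in operations research \cite{SG}, for a given distribution of demand. In online sorting and its metric relatives \cite{AABK,AABKKT,APV2,Bertram}, each point is placed irrevocably, but with knowledge of the earlier points. The $2^{O(\sqrt{\log n\log\log n})}$ ratio of \cite{AABK} for online sorting with extra space was later reduced to a polylogarithm \cite{APV1}. Our lower bound rules out such an improvement for oblivious trimming. We know of no earlier worst-case bounds for oblivious trimming that uses locations.

In Sect.~\ref{section:simple} we define the model and treat simple rules. In Sect.~\ref{section:clusters} we give our algorithm, and in Sect.~\ref{section:analysis} we analyze it. In Sect.~\ref{section:lower} we prove the matching lower bound. In Sect.~\ref{section:large} we treat networks much larger than $k$ and complete the result for finite $k$.

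\section{Oblivious Trimming and Some Simple Rules}
\label{section:simple}

Let $n\ge4$ and $s\ge1$, and let $k\ge4$ be an integer or $\infty$. Windows have the form $[w,w+1)$. Several requests may share a node, a window, or both. Let $R^*$ be an optimal unit-speed run on the untrimmed windows.

A \emph{trimming} assigns to each pair of a node and a window a nonempty subinterval of that window, of length at most $1/k$. A \emph{rule} is a probability distribution on trimmings. It may depend on the network, $k$, and $s$, but not on the requests. A rule has \emph{loss} at most $\alpha$ if, for every collection of requests, the best run at speed $s$ on the trimmed windows has expected profit at least $\mathit{profit}(R^*)/\alpha$. Then $\loss(n,k,s)$ is the supremum, over networks with at most $n$ nodes, of the infimum of the loss over rules. An instance with one request shows that it is at least 1.

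Our rules have a special form. A \emph{timetable} is a function $\tau$ from nodes to $[0,1/4)$. Period $i$ is the interval $[i/2,(i+1)/2)$, and we assign each request to the first period contained in its window. If a request at node $v$ is assigned to period $i$, the timetable trims its window to
\[
[\,i/2+\tau(v),\ i/2+\tau(v)+1/k\,],
\]
which lies inside that period. A set of nodes \emph{fits} $\tau$ if some run at speed $s$ visits each of its nodes $v$ during $[\tau(v),\tau(v)+1/k]$. A set of nodes is \emph{traversable} if it lies on a walk of length at most $3/2$.

\begin{proposition}[Single Period]\label{prop:period}
Let $s\ge2$, and let $\tau$ be a random timetable. Suppose that for every traversable set $S$ with nonnegative node weights, the heaviest subset that fits $\tau$ has expected weight at least $1/\alpha$ times that of $S$. Then the rule given by $\tau$ has loss at most $5\alpha$.
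\end{proposition}

\begin{proof}
Let $S_i$ be the set of nodes of those requests that are serviced by $R^*$ and assigned to period $i$. Weight each node by its number of such requests. The windows of these requests lie in $[(i-1)/2,(i+2)/2]$, so $S_i$ is traversable. The heaviest fitting subset of $S_i$ can be serviced on trimmed windows within period $i$.

A node of $S_i$ and a node of $S_{i+q}$ are at distance at most $(q+3)/2$, and the two periods are separated by time $(q-1)/2$. For $q\ge5$, speed 2 suffices for this trip. Thus, for each residue modulo 5, the runs for the periods with that residue can be joined into one run. The best run in this ensemble of five earns at least their average.
\end{proof}

For $1<s<2$, the same proof works with $\lceil(s+3)/(s-1)\rceil$ in place of 5. The timetable that is zero everywhere is the direct extension of the trimming of \cite{FW1}.

\begin{theorem}\label{thm:zero}
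For finite $k$ and $s\ge2$, the timetable $\tau\equiv0$ has loss at most $5\lceil3k/(2s)\rceil$.
\end{theorem}

\begin{proof}
Cut a walk of length at most $3/2$ into $\lceil3k/(2s)\rceil$ pieces of length at most $s/k$. The nodes on any one piece fit $\tau$. Take the heaviest piece and apply the Single Period Proposition.
\end{proof}

\begin{observation}
On some trees with at most $n$ nodes, any rule whose trimmings ignore the node has loss $\Omega(\min\{n,k/s\})$. On others, any deterministic rule has loss $\Omega(\sqrt N/s)$.
\end{observation}

\begin{proof}
Give all requests the window $[0,1)$. For the first claim, put one request at each node of an $n$-node path with edges of length $1/n$. All receive the same trimmed window, so at most $1+sn/k$ can be serviced.

For the second claim, let $q=\lfloor\sqrt{N-1}\rfloor$, and take a star with $q^2$ edges of length $1/(2q)$. Some $q$ leaves have trimmed windows inside a common interval of length $1/q+1/k\le2/q$. Put requests at these leaves. Run $R^*$ services all $q$, but at most $1+2s$ can be serviced after trimming.
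\end{proof}

\section{Clusters and Their Use in Timetables}
\label{section:clusters}

We use two known tools. The first is the ball-growing partition of \cite{AP,LS}, whose short proof we include.

\begin{lemma}\label{lemma:partition}
For each $r>0$ there is a partition of the nodes, computable in polynomial time, such that each part has diameter at most $2r\log n$ and each set of diameter at most $r$ meets at most $1+\log n$ parts.
\end{lemma}

\begin{proof}
Proceed in phases. At the start of a phase, all unassigned nodes are available. Pick an available node, and let $A_j$ be the set of available nodes within distance $jr$ of it. Take the least $j\ge0$ with $|A_{j+1}|\le2|A_j|$, so that $j\le\log n$. Make $A_j$ a part, make all of $A_{j+1}$ unavailable, and repeat until no node is available. Parts from one phase are more than $r$ apart. Each phase assigns at least half of the unassigned nodes, so there are at most $1+\log n$ phases.
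\end{proof}

The second tool is the universal tour of Jia et al.~\cite{JLNRS}. For any metric on $n$ points, they compute in polynomial time an ordering such that visiting any subset in that order costs $O(\log^4n/\log\log n)$ times a shortest tour of the subset. We call it the \emph{universal order}, and we need it only when $k<n$. Let $\kappa=C_0\log^4n$, where the constant $C_0$ is large enough that $\kappa\ge8(1+\log n)$ and that visiting any traversable set in universal order takes length at most $\kappa$.

Define the parameters
\[
g=7h,\qquad Y=\left\lceil\max\{N^{1/g},\kappa\}^{1/g}\right\rceil,\qquad X=Y^g,\qquad Q=g(g+3)+1,\qquad J=1+\lceil\log_Xn\rceil.
\]
Note that $Y\ge2$, $X\ge\kappa$, and $X^g\ge N$. Procedure CLUSTER nests the partitions for $g$ different scales, in the manner of \cite{JLNRS}.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{CLUSTER}\\
\midrule
\tab For $i$ from 1 to $g$, let $P_i$ be the partition of Lemma~\ref{lemma:partition} for $r=X^{-i}$.\\
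\tab Let the level-$g$ clusters be the parts of $P_g$.\\
\tab For $i$ from $g-1$ down to 1,\\
\tab\tab Choose a representative node in each level-$(i+1)$ cluster.\\
\tab\tab Form the level-$i$ clusters by merging the level-$(i+1)$ clusters\\
\tab\tab whose representatives lie in the same part of $P_i$.\\
\tab Let the set of all nodes be the only level-0 cluster.\\
\bottomrule
\end{tabular}
\end{center}

We regard the clusters as a rooted tree. Clusters on different levels are distinct even if they are equal as sets.

\begin{lemma}\label{lemma:clusters}
For $1\le i\le g$, each level-$i$ cluster has diameter at most $X^{1-i}/4$. A set of diameter at most $X^{-i}/2$ meets at most $X/8$ level-$i$ clusters, and a traversable set meets at most $X^{i+1}$.
\end{lemma}

\begin{proof}
By downward induction on $i$, the diameter is at most $2X^{-i}\log n+2\cdot X^{-i}/4\le X^{1-i}/4$.

Now take a set of diameter at most $X^{-i}/2$. If $i=g$, it meets at most $1+\log n\le X/8$ clusters by Lemma~\ref{lemma:partition}. If $i<g$, the representatives of the level-$(i+1)$ clusters that it meets form a set of diameter at most $X^{-i}$, and the same bound follows. Finally, a traversable set is covered by $3X^i$ sets of diameter at most $X^{-i}/2$.
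\end{proof}

For $0\le j<J$, cut the universal order into \emph{$j$-blocks} of $X^j$ consecutive nodes, the last possibly smaller. The 0-blocks are single nodes, and there is just one $(J-1)$-block. Algorithm TIMETABLE uses the blocks to add a last level of clusters. All of its random choices are uniform and independent.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{TIMETABLE}\\
\midrule
\tab Run CLUSTER.\\
\tab If $k\ge n$, set $j$ to 0. Otherwise, choose $j$ from $\{0,\ldots,J-1\}$.\\
\tab Let the level-$(g+1)$ clusters be the nonempty intersections of\\
\tab level-$g$ clusters with $j$-blocks.\\
\tab Set $L_0$ to 1. For $i$ from 1 to $g+1$,\\
\tab\tab Choose $e_i$ from $\{0,\ldots,Q-1\}$. Set $B_i$ to $Y^{e_i}$ and $L_i$ to $L_{i-1}/(2B_i)$.\\
\tab\tab For each level-$i$ cluster, choose a \emph{digit} from $\{0,\ldots,B_i-1\}$.\\
\tab For each node $v$,\\
\tab\tab Let $d_i(v)$ be the digit of the level-$i$ cluster that contains $v$.\\
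\tab\tab Set $t(v)$ to $\sum_{i=1}^{g+1}2L_i\,d_i(v)$.\\
\tab\tab Set $\tau(v)$ to the remainder of $X^7t(v)/s$ modulo $1/4$.\\
\bottomrule
\end{tabular}
\end{center}

The level-$i$ cluster containing $v$ \emph{owns} the interval of length $L_i$ that starts at $\sum_{l\le i}2L_ld_l(v)$. The root owns $[0,1)$, and the interval of a child lies inside that of its parent. Two level-$i$ siblings with different digits own intervals separated by a gap of at least $L_i$.

\section{Analysis of TIMETABLE for Speedup $s\ge2$}
\label{section:analysis}

Fix a traversable set $S$ with nonnegative weights of total 1. We first prune $S$ so that all clusters on the same level have nearly the same number of children. Pruning a tree in this way is a standard pigeonhole device, used for example by Bourgain \cite{Bourgain}.

\begin{lemma}\label{lemma:prune}
There are values of $j,e_1,\ldots,e_{g+1}$ that TIMETABLE can choose, and a set $S'\subseteq S$ of weight at least $1/(JQ^{g+1})$, with the following properties. Call a cluster \emph{live} if it meets $S'$.
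\begin{enumerate}
\item[(a)] For $1\le i\le g+1$, each level-$(i-1)$ cluster has at most $B_i$ live children.
\item[(b)] For $1\le i\le g+1$, we have $L_i\ge X^{-i-5}$.
\item[(c)] The nodes of $S'$ in any level-$(g+1)$ cluster lie on a walk of length at most $\min\{X^{-g},1/k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $j$ and a set $S_0\subseteq S$ of weight at least $1/J$ that satisfies (c) and meets at most $X^{g+3}$ level-$(g+1)$ clusters. If $k\ge n$, these clusters are single nodes and $n\le X^g$, so we take $S_0=S$.

Suppose that $k<n$, so that $X^{-g}\le1/k$. The \emph{span} of a block is the length of the walk that visits its nodes of $S$ in universal order. A block is \emph{short} if its span is at most $X^{-g}/2$. Label each $v\in S$ with the largest $j$ for which its $j$-block is short. Let $S_0$ be the heaviest set of nodes with a common label, and let $j$ be that label. Then (c) holds for $S_0$.

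If $j<J-1$, each node of $S_0$ lies in a $(j+1)$-block that is not short. The spans of the $(j+1)$-blocks sum to at most $\kappa\le X$, so there are at most $2X^{g+1}$ such blocks. Hence at most $2X^{g+2}$ of the $j$-blocks meet $S_0$, and this is also true if $j=J-1$. Each of them is short, so by Lemma~\ref{lemma:clusters} its nodes of $S$ lie in at most $X/8$ level-$g$ clusters. Thus $S_0$ meets at most $X^{g+3}$ level-$(g+1)$ clusters.

In both cases, $S_0$ meets at most $X^{i+2}$ level-$i$ clusters for every $i\le g+1$. Now start with $S_0$, and do the following for $i$ from $g+1$ down to 1. For each level-$(i-1)$ cluster that meets the current set, let $b$ be its number of children that meet the current set, and give it the label $\lceil\log_Yb\rceil$. Since $b\le X^{g+3}=Y^{Q-1}$, there are at most $Q$ labels. Let $e_i$ be the label carrying the most weight, and discard all nodes in level-$(i-1)$ clusters with other labels.

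Let $S'$ be the final set. Its weight is at least $1/(JQ^{g+1})$. Later steps discard only whole clusters nearer the root. Therefore each live level-$(i-1)$ cluster has more than $B_i/Y$ and at most $B_i$ live children, which proves (a). Counting the live level-$i$ clusters gives $B_1\cdots B_i/Y^i\le X^{i+2}$. Hence
\[
1/L_i=2^iB_1\cdots B_i\le X^{i+2}(2Y)^i\le X^{i+2}Y^{2(g+1)}\le X^{i+5},
\]
which proves (b).
\end{proof}

\begin{lemma}\label{lemma:fit}
Conditioned on TIMETABLE choosing the values in Lemma~\ref{lemma:prune}, the heaviest subset of $S'$ that fits $\tau$ has expected weight at least $3^{-(g+1)}/\lceil4X^7/s\rceil$ times that of $S'$.
\end{lemma}

\begin{proof}
Call $v\in S'$ \emph{clear} if, on every level, the digit of its cluster differs from the digits of all the other live children of the same parent. By (a), this happens on level $i$ with probability at least $(1-1/B_i)^{B_i-1}\ge1/3$, and with probability 1 if $B_i=1$. Thus $v$ is clear with probability at least $3^{-(g+1)}$.

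We describe a run at speed $X^7$ that visits all clear nodes. The level-$(g+1)$ clusters that contain clear nodes own disjoint intervals, and the run takes them in time order. It begins the walk given by (c) at the start of the cluster's interval, which is $t(v)$ for each node $v$ of the cluster. The walk takes time at most $X^{-g-7}\le L_{g+1}$, so it ends within the interval.

Suppose that two consecutive clusters first have different ancestors on level $i$. These ancestors have different digits, so by (b) at least $X^{-i-5}$ time is available for the trip. Both ends of the trip lie in $S$ and in one level-$(i-1)$ cluster. Their distance is at most $X^{2-i}$, by Lemma~\ref{lemma:clusters} if $i\ge2$ and because $S$ is traversable if $i=1$. Hence speed $X^7$ suffices.

Multiply all times by $X^7/s$. The run now has speed $s$, and by (c) it visits each clear node $v$ within time $1/k$ after $X^7t(v)/s$. Group the clear nodes by the value of $\lfloor4X^7t(v)/s\rfloor$. There are at most $\lceil4X^7/s\rceil$ groups. Shifting the run by a multiple of $1/4$ shows that each group fits $\tau$.
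\end{proof}

\begin{theorem}\label{thm:upper}
On any network with at most $n$ nodes and for any speedup $s\ge2$, TIMETABLE runs in polynomial time and gives a rule with loss at most $\Lambda^{O(1)}$. In particular, $\loss(n,\infty,s)\le h^{O(h)}$.
\end{theorem}

\begin{proof}
The values in Lemma~\ref{lemma:prune} are chosen with probability at least $1/(JQ^{g+1})$. By Lemma~\ref{lemma:fit} and the Single Period Proposition, the loss is at most
\[
5J^2(3Q^2)^{g+1}\lceil4X^7/s\rceil.
\]
Here $(3Q^2)^{g+1}=h^{O(h)}$ and $J\le2+g\log n/\log N\le2+7\Lambda$.

To bound the last factor, let $u=N^{1/h}$, so that $1<u\le sh^h$. Since $X\le2^g\max\{N^{1/g},\kappa\}$, we have $X^7\le2^{49h}\max\{u,\kappa^7\}$. Also $\log n=(\log n/\log N)\,h\log u\le\Lambda\log u$. Thus $\kappa^7=O(\Lambda^{28}\log^{28}u)=O(\Lambda^{28}u)$, and
\[
X^7/s=O(2^{49h}\Lambda^{28}h^h).
\]
Because $\Lambda\ge h^h\ge4$, the loss is at most $\Lambda^{O(1)}$. For the running time, note that $g=O(\log n)$ and that the numbers $B_i$ and $1/L_i$ have polylogarithmically many bits.
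\end{proof}

When $k=\infty$, an optimal run on the trimmed windows is easy to find on any graph. Sort the $m$ requests by their instants and compute a longest feasible subsequence, using $O(m^2)$ distance lookups. In this respect the timetable resembles the random orientations of \cite{AYZ}, which also reduce a path problem to one on an acyclic graph.

\section{A Matching Lower Bound for Narrow Windows}
\label{section:lower}

Both of our lower bounds use Yao's averaging principle \cite{Yao}. We give a random instance in which $R^*$ services every request. We then show that, for each fixed trimming, the best run at speed $s$ services an expected fraction of at most $f$ of the requests. It follows that every rule has loss at least $1/f$.

In this section, $g\ge3$ is an integer to be chosen later, and we set
\[
Y=\lceil\max\{g,s^{1/g}\}\rceil,\qquad X=Y^g,\qquad r_i=X^{-15i-10},\qquad \ell_i=r_i/X.
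\]
Thus $\max\{g^g,s\}\le X\le s(2g)^g$. Assume that $X^{19g}\le N$.

Take a complete rooted tree of depth $g$ in which each internal node has $X^{16}$ children. It has at most $2X^{16g}\le n$ nodes. We need just two properties of the distances, for $1\le i\le g$.
\begin{enumerate}
\item[(D1)] Leaves with different level-$i$ ancestors are at distance at least $2r_i$.
\item[(D2)] A level-$i$ node is within distance $5X^8r_i$ of its parent.
\end{enumerate}
Both hold in the tree itself if each edge into level $i$ has length $r_i$. They also hold in the plane if the level-$i$ children of a node are placed at offsets $3r_i(x,y)$ from it, for $x,y\in\{1,\ldots,X^8\}$. Indeed, each leaf is then within $10X^8r_{i+1}\le r_i/2$ of its level-$i$ ancestor. Two leaves whose ancestors first differ on level $l\le i$ are therefore at least $2r_l\ge2r_i$ apart.

To generate an instance, draw a \emph{profile} $a=(a_1,\ldots,a_g)$ uniformly from $\{0,\ldots,g-1\}^g$. Let $n_0=1$ and $n_i=X^{15i}Y^{a_i}$. The ratio $n_i/n_{i-1}$ is a power of $Y$ that divides $X^{16}$. Choose the root. For each chosen node on level $i-1$, divide its children into $n_i/n_{i-1}$ groups of equal size, and choose one child from each group, uniformly and independently. Exactly $n_i$ nodes are chosen on level $i$.

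Put one request with window $[0,1)$ at each chosen leaf. By (D2), a tour of the chosen nodes has length at most
\[
\sum_{i=1}^g10X^8r_in_i\le10gY^{g-1}/X^2\le10/X<1.
\]
Hence $R^*$ services every request. The \emph{weight} $\mu$ of a set of requests is its size divided by $n_g$.

Fix a trimming, and let $\tau(v)$ be the left endpoint of the trimmed window at leaf $v$. For $1\le i\le g$, divide $[0,1)$ into half-open \emph{level-$i$ cells} of length $\ell_i$. A \emph{level-$i$ class} is a maximal nonempty set of requests that share a level-$i$ ancestor and whose values of $\tau$ lie in one level-$i$ cell. Each level-$i$ class with $i\ge2$ is contained in a level-$(i-1)$ class. The \emph{density} of a level-$i$ class $K$ is $m(K)=\mu(K)/\ell_i$.

For each instance, fix a best run at speed $s$ on the trimmed windows. A class is \emph{active} if this run services one of its requests. Since $1/k\le X^{-19g}\le\ell_g$, two serviced requests belonging to the same level-$i$ cell are serviced less than $2\ell_i$ apart in time. Their distance is then less than $2r_i$. By (D1), \emph{each level-$i$ cell has at most one active level-$i$ class.}

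Our first lemma shows that the densities around a serviced request must be nearly the same on all levels.

\begin{lemma}\label{lemma:density}
For a request, let $m_i$ be the density of its level-$i$ class. In every instance, all serviced requests outside a set of weight at most $2/X$ satisfy
\begin{equation}\label{eq:variation}
\sum_{i=2}^g|\log_Ym_i-\log_Ym_{i-1}|\le16g.
\end{equation}
\end{lemma}

\begin{proof}
A level-$(i-1)$ class $K$ contains at most $\ell_{i-1}/\ell_i$ active level-$i$ classes $K'$. Summing over them,
\[
\sum_{K'}\mu(K')\max\Bigl\{1,\frac{m(K)}{m(K')}\Bigr\}\le\sum_{K'}\bigl(\mu(K')+\ell_i\,m(K)\bigr)\le2\mu(K).
\]
For a request, define $\Delta=\prod_{i=2}^g\max\{1,m_{i-1}/m_i\}$. Applying the inequality on levels $g,g-1,\ldots,2$ in turn shows that the sum of $\Delta/n_g$ over all serviced requests is at most $2^{g-1}\le X$. Hence the serviced requests with $\Delta>X^2$ have weight at most $1/X$. There are at most $1/\ell_1$ active level-1 classes, so the serviced requests with $m_1<1/X$ also have weight at most $1/X$.

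Consider any other serviced request. The decreases in the sequence $\log_Ym_i$ total $\log_Y\Delta\le2g$. Since $m_g=1/(n_g\ell_g)\le X^{11}$ and $m_1\ge1/X$, the increases exceed the decreases by at most $12g$. The increases and decreases together total at most $16g$.
\end{proof}

Next we show that these densities are essentially determined by the trimming and the profile. For a level-$i$ node $w$ and a level-$i$ cell $I$, let $p_w(I)$ be the fraction of \emph{all} leaves $v$ below $w$, chosen or not, for which $\tau(v)\in I$. When $w$ is chosen, let $\mu(w,I)$ be the weight of the requests below $w$ with $\tau$ in $I$, and let $\bar\mu(w,I)=p_w(I)/n_i$. Call a class \emph{typical} if $|\mu-\bar\mu|\le\mu/2$ for its pair $(w,I)$.

\begin{lemma}\label{lemma:typical}
The expected total weight, over all levels, of the active classes that are not typical is at most $1/X$.
\end{lemma}

\begin{proof}
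On level $g$ we have $\mu=\bar\mu$. Let $i<g$, and condition on the profile and on the chosen nodes down to level $i$. For a chosen level-$i$ node $w$, the value $\mu(w,I)$ is a sum of independent terms, one for each group of children of $w$. Each term lies in $[0,1/n_{i+1}]$. All leaves below $w$ are equally likely to be chosen, so the mean of $\mu(w,I)$ is $\bar\mu(w,I)$, and its variance is at most $\bar\mu(w,I)/n_{i+1}$. The values $\bar\mu(w,I)$ sum to 1 over chosen $w$ and all $I$. Therefore
\[
\mathrm E\sum_{w,I}\bigl(\mu(w,I)-\bar\mu(w,I)\bigr)^2\le1/n_{i+1}.
\]
Whichever classes are active on level $i$, there are at most $1/\ell_i$ of them. By the Cauchy--Schwarz and Jensen inequalities, the expected sum of $|\mu-\bar\mu|$ over these classes is at most $(\ell_in_{i+1})^{-1/2}\le X^{-2}$. A class that is not typical has $\mu<2|\mu-\bar\mu|$. Summing over the levels gives at most $2g/X^2\le1/X$.
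\end{proof}

We can now name the guess that a trimming makes. For a leaf $v$, let $w$ be its level-$i$ ancestor, let $I$ be the level-$i$ cell containing $\tau(v)$, and define
\[
G_i(v)=\lfloor\log_Y(X^{11}p_w(I))\rfloor.
\]
Here $p_w(I)>0$ because $v$ itself is counted. These integers depend only on the trimming. We say that $v$ \emph{predicts} the profile $a$ if the integers $z_i=G_i(v)-a_i$ satisfy $\sum_{i=2}^g|z_i-z_{i-1}|\le20g$.

\begin{lemma}\label{lemma:predict}
The expected weight of the requests whose leaves predict the profile is at most $(232/g)^g$.
\end{lemma}

\begin{proof}
Fix $v$. A profile is determined by $a_1$ together with the signs and absolute values of the differences $z_i-z_{i-1}$. Hence $v$ predicts at most
\[
g\,2^{g-1}\binom{21g-1}{g-1}\le4^g(21e)^g\le232^g
\]
of the $g^g$ profiles. Given the profile, each leaf is chosen with probability $n_g/X^{16g}$, and it then has weight $1/n_g$. Thus the expected weight in question is the average, over all leaves, of the probability that the leaf predicts the profile.
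\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\loss(n,k,s)\ge c\,h^{ch}$ for every speedup $s\ge1$. This bound holds both for trees and for point sets in the Euclidean plane.
\end{theorem}

\begin{proof}
Let $g=\lfloor(h-1)/19\rfloor$. Because the loss is at least 1, we may assume that $h$ is larger than any fixed constant, and in particular that $g\ge3$. By the minimality of $h$,
\[
X^{19g}\le\bigl(s(2g)^g\bigr)^{19g}\le\bigl(s(h-1)^{h-1}\bigr)^{h-1}<N,
\]
so the construction applies.

Consider a serviced request at a leaf $v$ that satisfies (\ref{eq:variation}) and whose classes are all typical. Then $m_i$ is within a factor of 2 of $\bar\mu/\ell_i=X^{11}p_w(I)Y^{-a_i}$, so $|\log_Ym_i-z_i|\le2$. It follows that $\sum_i|z_i-z_{i-1}|\le16g+4g$, and $v$ predicts the profile. By Lemmas~\ref{lemma:density}, \ref{lemma:typical}, and \ref{lemma:predict}, the expected serviced weight is at most
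\[
3/X+(232/g)^g\le(233/g)^g.
\]
The loss is therefore at least $(g/233)^g$, which is $h^{\Omega(h)}$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give the main result. They match not only for instants but for every $k\ge n$.

\section{A Lower Bound for Large Networks}
\label{section:large}

When $k$ is much smaller than $n$, Theorem~\ref{thm:upper} contains a power of $\log n/\log k$. We now show that such a factor is necessary. A rule must spread the children of a node over many different times, yet keep the leaves below each child together. An entropy argument shows that it can do both on only a few levels of a deep tree.

\begin{lemma}\label{lemma:large}
Let $k$ be finite, let $q\ge1$ be an integer with $n\ge2k^{3q^2}$, and let $\theta>1$. There is a tree with at most $n$ nodes on which every rule has loss at least
\[
\Bigl(\frac{10\theta s}{k}+\frac{\ln k}{q\ln\theta}\Bigr)^{-1}.
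\]
\end{lemma}

\begin{proof}
Take a complete tree of depth $q$ in which each internal node has $k^{3q}$ children and each edge into level $i$ has length $k^{-3i}/8$. Choose $i$ uniformly from $\{1,\ldots,q\}$, and choose a uniform node $u$ on level $i-1$. Divide the children of $u$ into $M=k^{3i}$ equal groups, and choose one child uniformly from each group. Below each chosen child, put $k^3$ requests with window $[0,1)$ at independent uniform leaves.

Round trips from $u$ to the chosen children have total length $1/4$. Each leaf is within $k^{-3i-3}/4$ of its level-$i$ ancestor, so round trips to the requests add at most $1/2$. Hence $R^*$ services every request.

Fix a trimming, and divide $[0,1)$ into $k$ equal cells. A leaf belongs to the cell containing the left endpoint of its trimmed window. Let $p_w(I)$ be the fraction of leaves below a node $w$ that belong to cell $I$. For a chosen child $w$, let $f_w(I)$ be the corresponding fraction of its $k^3$ requests.

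Call a pair $(w,I)$ active if the best run services a request below the chosen child $w$ that belongs to $I$. The requests of one cell are serviced within time $2/k$, and leaves below different children of $u$ are at least $1/(4M)$ apart. Thus each cell is in at most $1+8sM/k\le9sM/k$ active pairs. The serviced fraction is at most $\frac1M\sum f_w(I)$, summed over active pairs. We use the bound
\[
f_w(I)\le\theta p_u(I)+|f_w(I)-p_w(I)|+\max\{0,\ p_w(I)-\theta p_u(I)\}.
\]

The first term contributes at most $9\theta s/k$. We sum the other two terms over all pairs. For each chosen $w$, the second term has expected sum at most $\sum_I\sqrt{p_w(I)/k^3}\le1/k$.

For the third term, note that the convex function $x\ln x-x+1$ is nonnegative and has slope $\ln\theta$ at $\theta$. It is therefore at least $\max\{0,x-\theta\}\ln\theta$. Taking $x=p_w(I)/p_u(I)$ for each cell with $p_u(I)>0$ gives
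\[
\sum_I\max\{0,\ p_w(I)-\theta p_u(I)\}\le\frac1{\ln\theta}\sum_Ip_w(I)\ln\frac{p_w(I)}{p_u(I)}.
\]
Let $H_i$ be the average, over level-$i$ nodes $w$, of the entropy $-\sum_Ip_w(I)\ln p_w(I)$. Given $i$, a random chosen child is a uniform level-$i$ node, and $p_u$ is the average of $p_w$ over all children of $u$. Hence the sum on the right has expectation $H_{i-1}-H_i$. Averaging over $i$ gives $(H_0-H_q)/q\le(\ln k)/q$. Adding the three contributions proves the lemma.
\end{proof}

Taking $\theta=2$ and $q\ge k\log k$ gives a loss of at least $k/(21s)$. Thus, for fixed $k$ and large enough trees, Theorem~\ref{thm:zero} cannot be improved by more than a constant factor. A different choice of $\theta$ completes our result for finite $k$.

\begin{theorem}
There are absolute constants $c,C>0$ such that, for finite $k$ and speedup $s$ in the range $2\le s\le\sqrt k$,
\[
c\,\min\{k,\Lambda\}^{c}\le\loss(n,k,s)\le\min\{k,\Lambda\}^{C}.
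\]
The lower bound holds for trees.
\end{theorem}

\begin{proof}
The upper bound is the better of Theorems~\ref{thm:zero} and \ref{thm:upper}. For the lower bound, let $y=\log n/\log N$. If $y\ge4$, then $N=k$, and $q=\lfloor\sqrt y/2\rfloor$ satisfies $2k^{3q^2}\le k^{4q^2}\le n$. Lemma~\ref{lemma:large} with $\theta=k^{1/4}$ gives a loss of at least
\[
(10k^{-1/4}+4/q)^{-1}=\Omega(\min\{k,y\}^{1/4}).
\]
The same bound is trivial if $y<4$. The loss is at least the geometric mean of this bound and that of Theorem~\ref{thm:lower}. Since $h^h\min\{k,y\}\ge\min\{k,\Lambda\}$, the theorem follows.
\end{proof}

\section{Conclusion}

Oblivious trimming by a factor of two is fully offset by a speedup of 4 \cite{FW1}. We have shown that a randomized rule using locations can trim all the way to an instant at speedup 2 while losing only a subpolynomial factor of the expected profit. Reducing that factor to a constant, however, takes polynomial speedup in the worst case.

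Our bounds match only up to the constants in their exponents, and the lower bounds become effective only on very large networks. Our upper bounds also need some speedup to travel between periods. We leave open the loss at $s=1$, and the precise dependence on $n$ when $\sqrt k<s<k$.

\end{document}
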